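\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent {\em Proof:}}{\hfill$\blacksquare$\vskip \belowdisplayskip}

\begin{document}

\title{Value of Targeting as an Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the prior-independent bound of Bhawalkar, Hummel, and
Vassilvitskii on the value of targeting data in a second price auction. In their
model an advertiser with no budget constraint values two types of users at
$v_L < v_H$, and a signal reports either type correctly with probability
$q \geq \frac12$. The highest competing bid is independent of the type and the
signal, and has density at most $\bar f$ on $[v_L, v_H]$. Plotted against this
bid, the gain from the signal is a triangle. Bounding its area shows that the
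signal is worth at most $\frac18 \bar f (v_H - v_L)^2 (2q-1)^2$. This implies the
original bound, improves it for every $q > \frac12$, and is attained for every
$q$. The same triangle gives their four-factor bound and a tight version of their
tradeoff between quality and price.
\end{abstract}

\section{Introduction}

Targeting data is only worth paying for if it changes which impressions an
advertiser buys. Consider a seller of garden tools who is offered a label that
says, with some errors, whether a user owns a garden. When impressions are very
cheap she buys them whatever the label says, and when they are very expensive she
passes on all of them. The label matters only at the prices in between. How much
should she pay for it? Can she cap its value without knowing how common gardeners
are?

Bhawalkar, Hummel, and Vassilvitskii \cite{BHV} answer the second question with
the following theorem. Suppose there are two types of users, worth $v_L < v_H$ to
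an advertiser with no budget constraint, and that a signal reports either type
correctly with probability $q \geq \frac12$. Suppose also that the highest
competing bid is independent of the type and the signal, with density at most
$\bar f$ on $[v_L, v_H]$. Then for every prior the signal is worth at most
\begin{equation}\label{e:bhv}
(v_H - v_L)^2 \, \bar f \left( \frac23 q^3 - \frac12 q^2 + \frac1{24} \right).
\end{equation}
This is Theorem 5.1 in the full version of \cite{BHV}. That paper does not single
out one of its results, and we take this one, which has the longest derivation,
as its main theorem. The proof there writes the value as a difference of two
integrals and differentiates in $q$. It then splits into two cases according to
the prior, bounds the derivative through three auxiliary minimizations, and
integrates back.

Our proof holds $q$ fixed and computes the area of one triangle. It needs no
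derivatives and no case split on the prior, and it relies on no result from
\cite{BHV} or elsewhere. All of our results are in the model just described:

{\em The Gain from a Signal} (Section \ref{sec:triangle}). As a function of the
price, the gain from the signal is a triangle whose base and height can be read
off from Bayes' rule.

{\em Bounds on the Value} (Section \ref{sec:bounds}). The area of the triangle
gives the tight bound $\frac18 \bar f (v_H - v_L)^2 (2q-1)^2$, and hence
(\ref{e:bhv}). Its height gives the other general upper bound in \cite{BHV},
their Theorem 3.2.

{\em Multiple Data Sources} (Section \ref{sec:many}). The tight bound persists
when the advertiser already holds other signals that are independent of the new
one given the type. Comparing two triangles yields a tight form of the tradeoff
between quality and price in Corollary 5.2 of \cite{BHV}.

\subsection{Related Work}

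The closest work is \cite{BHV} itself, which contains several of our ingredients.
The integrands in its Lemma 3.1 are, up to sign, the two sloping sides of our
triangle in expanded form. The height appears in the proof of its Theorem 3.2,
and the inequality that bounds the base is one step in the proof of its Theorem
5.1. Our contribution is to note that these quantities already determine the
answer, so that the rest of that proof can be dropped. We do not revisit the
results of \cite{BHV} on budgets, correlated values, equilibria, or publishers.

Evaluating information one threshold at a time is a classical idea in
forecasting. \cite{SAM66} and \cite{Schervish89} represent proper scoring rules as
mixtures of two-action decision problems, and \cite{Ehm16} plots scores against
the threshold, which can be read as the price of an investment. \cite{Murphy66}
shows that a uniformly distributed threshold leads to the quadratic score, and
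\cite{Richardson00} studies the value of a binary forecast as a function of the
threshold, which peaks at the base rate. The triangular shape belongs to this
tradition, and we do not claim it as new. Likewise, our bound on the base amounts
to the known fact that two probabilities with a given odds ratio differ by at
most Yule's coefficient of colligation \cite{Yule12}.

A second line of work bounds the value of information in general decision
problems. For agents whose optimal action varies smoothly with their belief,
\cite{DG20} shows that this value is comparable to the expected squared distance
from prior to posterior, with constants that depend on the prior and the problem.
Our bound is of the same kind, since the area of the triangle is half the variance
of the advertiser's posterior expected value.

Finally, later papers on targeting in auctions consider signaling by the
auctioneer \cite{BBX18} and the sharing of data among advertisers
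\cite{Hummel18}. We are not aware of an earlier proof of (\ref{e:bhv}) other than
the original one.

\section{Preliminaries}
\label{sec:model}

We use the two-type independent private value model of \cite{BHV} throughout. An
advertiser with quasilinear utility and no budget constraint bids for an
impression in a second price auction. The user has type $H$ with prior probability
$\pi$ and type $L$ otherwise, and the two types are worth $v_H > v_L \geq 0$. We
write $\bar v = \pi v_H + (1-\pi) v_L$. If $\pi \in \{0,1\}$ then data has no
value and all of our bounds are trivial, so we assume $0 < \pi < 1$.

A signal of {\em quality} $q \in [\frac12, 1]$ takes the value $h$ or $\ell$, and
matches the user's type with probability $q$ whichever the type is. We abbreviate
$$\Delta = v_H - v_L, \qquad r = 2q - 1, \qquad
\alpha = \Pr[h] = q\pi + (1-q)(1-\pi).$$
By Bayes' rule, the advertiser's expected values after seeing $h$ and $\ell$ are
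$$v|h = v_L + \Delta\, \frac{\pi q}{\alpha}, \qquad
v|\ell = v_L + \Delta\, \frac{\pi (1-q)}{1 - \alpha}.$$
Both lie in $[v_L, v_H]$, and they average to the prior value:
\begin{equation}\label{e:mean}
\bar v = \alpha \, (v|h) + (1 - \alpha)(v|\ell).
\end{equation}

The highest competing bid $p$, which we call the {\em price}, is independent of
the type and the signals. It has cdf $F$ and pdf $f$, and we let
$\bar f = \sup_{p \in [v_L, v_H]} f(p)$. Bounds that involve $\bar f$ have content
only when it is finite, and we assume this for them. The {\em value} of the
signal, $U_\pi(q)$, is the advertiser's optimal expected utility with the signal
minus her optimal expected utility without it. We write $x^+ = \max(x, 0)$.

\section{Working with One Signal}

We first find what the signal is worth at each price, and then average over
prices.

\subsection{The Gain from a Signal}
\label{sec:triangle}

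\begin{lemma}\label{l:triangle}
We have $U_\pi(q) = \int g(p) f(p)\, dp$, where $g$ vanishes outside
$[v|\ell, v|h]$ and its graph forms a triangle over this interval with apex above
$\bar v$. The base $b = v|h - v|\ell$ and the height $\eta$ satisfy
$$\eta = \alpha (1 - \alpha)\, b = \Delta\, \pi (1 - \pi)\, r.$$
(When $q = \frac12$ the triangle is a single point and $g = 0$.)
\end{lemma}
\begin{proof}
An advertiser whose expected value is $v$ can earn no more than $(v - p)^+$ at
price $p$, and she earns exactly this by bidding $v$. Her gain from the signal at
price $p$ is therefore
$$g(p) = \alpha \,(v|h - p)^+ + (1 - \alpha)(v|\ell - p)^+ - (\bar v - p)^+.$$
The formula for $v|h$ and the identity $q - \alpha = (1-\pi) r$ give
$$\alpha \,(v|h - \bar v) = \Delta\, \pi (q - \alpha)
 = \Delta\, \pi (1-\pi)\, r \geq 0,$$
so $v|\ell \leq \bar v \leq v|h$ by (\ref{e:mean}). Now $g$ is continuous and
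piecewise linear, and it can bend only at these three points. It is zero for
$p \geq v|h$, and by (\ref{e:mean}) it is also zero for $p \leq v|\ell$. Its graph
is thus a triangle of height $g(\bar v) = \alpha\,(v|h - \bar v)$, which we have
just computed. Finally, $v|h - \bar v = (1 - \alpha)\, b$ by (\ref{e:mean}).
\end{proof}

\subsection{Bounds on the Value}
\label{sec:bounds}

The main theorem now follows from the formula for the area of a triangle.

\begin{theorem}\label{t:main}
In the model of Section \ref{sec:model}, for every prior $\pi$ and every quality
$q \in [\frac12, 1]$,
$$U_\pi(q) \;\leq\; \frac18\, \bar f \,(v_H - v_L)^2 (2q-1)^2 \;\leq\;
(v_H - v_L)^2 \, \bar f \left( \frac23 q^3 - \frac12 q^2 + \frac1{24} \right).$$
The first inequality is an equality when $\pi = \frac12$ and the price is uniform
on $[v_L, v_H]$.
\end{theorem}
\begin{proof}
Since $\alpha$ lies between $\pi$ and $1 - \pi$, we have
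$\alpha(1-\alpha) \geq \pi(1-\pi)$, and Lemma \ref{l:triangle} gives
$b \leq \Delta r$. Since $\pi(1-\pi) \leq \frac14$, it also gives
$\eta \leq \Delta r / 4$. The base lies in $[v_L, v_H]$, where $f \leq \bar f$, so
$$U_\pi(q) \leq \bar f \cdot \frac{b\,\eta}{2} \leq \frac{\bar f \Delta^2 r^2}{8}.$$
Each step is an equality if $\pi = \frac12$ and $f$ is constant on $[v_L, v_H]$.
The second inequality of the theorem holds because $r \geq 0$ and, substituting
$q = (1+r)/2$,
\begin{equation}\label{e:cubic}
\frac23 q^3 - \frac12 q^2 + \frac1{24} = \frac{r^2}{8} + \frac{r^3}{12}.
\end{equation}
\end{proof}

The proof shows why the bound is quadratic in $2q - 1$. A better signal widens the
range of prices at which the advertiser acts on it, and it also raises her gain
within that range. Each effect contributes one factor. The cubic term in
(\ref{e:cubic}) is not needed: for a perfect signal, dropping it lowers the
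constant from $\frac{5}{24}$ to $\frac18$.

If we use the height of the triangle in place of its area, we recover Theorem 3.2
of \cite{BHV}.

\begin{corollary}\label{c:four}
In the model of Section \ref{sec:model},
$$U_\pi(q) \leq (v_H - v_L)\, \pi (1-\pi)(2q-1) \big(F(v|h) - F(v|\ell)\big).$$
\end{corollary}
\begin{proof}
By Lemma \ref{l:triangle}, $g$ is at most $\Delta \pi (1-\pi) r$ on
$[v|\ell, v|h]$ and is zero elsewhere.
\end{proof}

\section{Working with Several Signals}
\label{sec:many}

An advertiser may already own some data, or may have a choice of sources. In the
first situation her existing data only changes her prior, on which the bound does
not depend.

\begin{corollary}\label{c:marginal}
In the model of Section \ref{sec:model}, suppose the advertiser already observes
other signals. Then a new signal of quality $q$ that is independent of them
conditional on the type has marginal value at most
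$\frac18 \bar f (v_H - v_L)^2 (2q-1)^2$.
\end{corollary}
\begin{proof}
Condition on the other signals. This replaces $\pi$ by a posterior $\pi'$. The new
signal still has quality $q$, and the price is still independent with density $f$.
The marginal value is thus the expectation of $U_{\pi'}(q)$, and Theorem
\ref{t:main} bounds this for every $\pi'$.
\end{proof}

In the second situation we compare two triangles.

\begin{theorem}\label{t:tradeoff}
In the model of Section \ref{sec:model}, for every prior $\pi$ and all qualities
$\frac12 \leq q_2 < q_1 \leq 1$,
$$0 \leq U_\pi(q_1) - U_\pi(q_2) \leq
\frac18\, \bar f\, (v_H - v_L)^2 \left[ (2q_1 - 1)^2 - (2q_2 - 1)^2 \right].$$
The upper bound is attained when $\pi = \frac12$ and the price is uniform on
$[v_L, v_H]$.
\end{theorem}
\begin{proof}
Let $r_i = 2q_i - 1$, and let $g_i$ and $A_i$ be the gain function and the area of
the triangle for quality $q_i$. Raising $q$ raises the posterior odds of $H$ after
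$h$ and lowers them after $\ell$, so the base extends in both directions. The apex
stays above $\bar v$ and rises. Hence the first triangle contains all three
vertices of the second, which gives $g_1 \geq g_2$ and
$$0 \leq U_\pi(q_1) - U_\pi(q_2) = \int (g_1 - g_2) f \, dp
 \leq \bar f\, (A_1 - A_2).$$
Put $m = 2\pi - 1$. For a signal with $2q - 1 = r$ we have
$4\pi(1-\pi) = 1 - m^2$ and $4\alpha(1-\alpha) = 1 - m^2 r^2$, so by Lemma
\ref{l:triangle} the area is
$$\frac{\eta^2}{2\alpha(1-\alpha)}
 = \frac{\Delta^2}{8} \cdot \frac{(1-m^2)^2\, r^2}{1 - m^2 r^2}.$$
Subtracting, and using $r_i \leq 1$,
$$A_1 - A_2 = \frac{\Delta^2 (r_1^2 - r_2^2)}{8} \cdot
\frac{1 - m^2}{1 - m^2 r_1^2} \cdot \frac{1 - m^2}{1 - m^2 r_2^2}
\leq \frac{\Delta^2 (r_1^2 - r_2^2)}{8}.$$
The equality case follows from that of Theorem \ref{t:main}.
\end{proof}

Thus an advertiser who must choose between the two signals prefers the less
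accurate one, whatever her prior, once the extra cost of the better signal exceeds
$\frac18 \bar f \Delta^2 (r_1^2 - r_2^2)$. Corollary 5.2 of \cite{BHV} draws this
conclusion when the extra cost exceeds
$\bar f \Delta^2 \left[\frac23 (q_1^3 - q_2^3) - \frac12 (q_1^2 - q_2^2)\right]$.
By (\ref{e:cubic}) that threshold is ours plus
$\frac1{12} \bar f \Delta^2 (r_1^3 - r_2^3)$, so the corollary follows.

\section{Conclusion}

With two user types and an independent price, the value of a symmetric binary
signal is the area of a triangle weighted by the density of the price. This
observation proves the prior-independent bound of \cite{BHV} in a few lines and
gives its tight form. The argument uses the fact that the advertiser bids her
expected value, which can fail with budgets or correlated values. It would be
interesting to find comparably simple bounds in those settings.

\end{document}
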